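# A direct proof of the phase transition and higher order expansions for $L_q$ regularization under dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $L_q$-regularized least squares (LQLS) with a correlated Gaussian design, in the limit where $n/p\to\delta$ and a fraction $\epsilon$ of the coefficients is nonzero. Huang, Zeng and Yang found that the phase transition lies at $\delta=\epsilon$ for $0\le q<1$ and at $\delta=1$ for $1<q\le2$, whatever the covariance. They also computed the next term of the small-noise expansion for a block diagonal covariance. We give short proofs of these results by comparison with unpenalized least squares. The proofs need no replica calculation, message passing or Gaussian min-max theorem, and they never differentiate the risk in the tuning parameter. They correct three constants in the original statements, and for $q>1$ they give the second term for general covariance.

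## 1 Introduction

Suppose that $b\in\mathbb R^p$ is observed through $y=Xb+w\in\mathbb R^n$, where the rows of $X$ are independent $N(0,\Sigma/n)$ vectors. The LQLS estimator is
$$\hat\beta(\lambda)\in\operatorname{argmin}_\beta\ \tfrac12|y-X\beta|^2+\lambda\|\beta\|_q^q .\tag{1}$$
Here $|\cdot|$ is the Euclidean norm and $\|\beta\|_0^0$ counts nonzero entries. When the optimally tuned risk is expanded in the noise level, the first term locates the phase transition and the second distinguishes between penalties.

For $\Sigma=I$ and $q<1$, Zheng et al. (2017) expanded the fixed point equation that arises from approximate message passing (AMP) and from the replica method. For $\Sigma=I$ and $q>1$, Weng et al. (2018) expanded the risk itself. Their proof characterizes the estimator through AMP, reduces optimal tuning to a scalar equation, and then analyzes that equation. The case $q=1$ with general $\Sigma$ is treated by Huang (2021) and Celentano et al. (2023).

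Huang, Zeng and Yang (2022), cited below as HZY, considered $q\ne1$ under dependence. Their main result, contained in their Propositions 2–7, is that the first term does not depend on $\Sigma$, together with a description of the second term for $2\times2$ blocks. They start from a replica prediction, their Proposition 1, and locate the best tuning by differentiating the risk. For $q<1$ this involves nine regions of the plane and integrals over their moving boundaries.

Our proof has two parts.

1. For $q<1$, we compare the thresholding estimator with least squares on the large coordinates of $b$. One lemma, uniform in the dimension and the tuning, shows that the excess risk is essentially the squared distance between the two. The underlying orthogonal decomposition also appears in HZY. The added step is a symmetrization that removes the cross term.
2. For $q>1$, we work with (1) itself. If $\delta<1$, the gradient of the penalty must lie in the row space of $X$, which prevents recovery. If $\delta>1$, the estimator is a perturbation of ordinary least squares and its risk is approximately quadratic in $\lambda$. Perturbing least squares in this way goes back to Hoerl and Kennard (1970) for ridge regression.

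Our propositions carry the same numbers as those in the arXiv version of HZY. Their Propositions 4, 5 and 7 each contain an incorrect constant. We prove the corrected statements and identify each change. For completeness we also show that the replica prediction holds for $q>1$ and can fail for every $q<1$. That result is not used in any other proof.

Section 2 sets up the framework. Sections 3 and 4 state the results for the two ranges of $q$, and Section 5 discusses them. All proofs are in the Appendix.

## 2 Asymptotic framework and distributional limit

We make the following assumptions as $p\to\infty$.

1. $n/p\to\delta\in(0,\infty)$.
2. The empirical law of the entries of $b$ converges weakly to the law of a variable $B$, and $|b|^2/p\to EB^2<\infty$. We put $\epsilon=P(B\ne0)$.
3. $|w|^2/n\to\sigma^2$.
4. The eigenvalues of $\Sigma$ lie in $[c_0,1/c_0]$ for a fixed $c_0>0$.
5. $X=A\Sigma^{1/2}$, where $A$ has independent $N(0,1/n)$ entries.

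Condition 3 is the noise normalization that matches Condition 5. The vectors $b,w$ may be random, provided they are independent of $A$ and the conditions hold almost surely. In statements about $\hat\beta$ we condition on them.

In the *block model*, $\Sigma$ is block diagonal with blocks $\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}$, where $0\le\rho<1$. The entries of $b$ are then i.i.d. copies of $B$ with $0<\epsilon<1$, and $U$ has the law of $B$ given $B\neq0$.

Throughout, $z\sim N(0,I_p)$ is independent of $b$, and $Z\sim N(0,1)$ has density $\phi$. We write $\|x\|_\Sigma^2=x^T\Sigma x$ and $v(s)=|s|^{q-1}\operatorname{sign}(s)$, applied entrywise to vectors. The prediction error is $R_p(\lambda)=\|\hat\beta(\lambda)-b\|_\Sigma^2/p$. Define
$$\eta_q(x,\alpha)\in\operatorname{argmin}_\beta\ \tfrac12\|\beta-x\|_\Sigma^2+\alpha\|\beta\|_q^q,\qquad \tilde\beta=\eta_q(b+\tau\Sigma^{-1/2}z,\alpha),$$
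$$r(\tau,\alpha)=\lim_{p\to\infty}\frac{E\|\tilde\beta-b\|_\Sigma^2}{p\tau^2},\qquad d(\tau,\alpha)=\lim_{p\to\infty}\frac{E\,(\operatorname{div}\eta_q)(b+\tau\Sigma^{-1/2}z,\alpha)}{n}.$$
As in HZY, these limits are assumed to exist in the statements that mention them. The replica prediction is that $\hat\beta(\lambda)$ behaves like $\tilde\beta$, where
$$\tau^2=\sigma^2+\tau^2r(\tau,\alpha)/\delta,\qquad \lambda=\alpha\{1-d(\tau,\alpha)\}.\tag{2}$$

**Proposition 1.** *(a) Let $1<q\le2$ and $\sigma,\lambda>0$. Then (2) has a solution, and in probability $R_p(\lambda)\to\delta(\tau^2-\sigma^2)$ and*
$$\frac1p\sum_j\{\varphi(\hat\beta_j,b_j)-E\varphi(\tilde\beta_j,b_j)\}\to0\quad\text{for every Lipschitz }\varphi.\tag{3}$$
*(b) For every $0\le q<1$ there is an instance with $\Sigma=I$ in which no solution of (2) satisfies (3).*

Accordingly, the results for $q<1$ concern the fixed point equation, as they do in HZY. The results for $q>1$ concern the estimator itself.

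## 3 Small-noise behavior for $0\le q<1$

Optimal tuning leads to the map
$$\Psi(\tau^2)=\sigma^2+\tau^2r_\star(\tau)/\delta,\qquad r_\star(\tau)=\inf_{\alpha>0}r(\tau,\alpha).$$

### 3.1 Noiseless case

When $\sigma=0$, zero is a fixed point of $\Psi$. We use the stability criterion from HZY's proof, namely that the slope of $\Psi$ at zero is less than one.

**Proposition 2.** *For $0\le q<1$ and arbitrary $\Sigma$, $r_\star(\tau)\to\epsilon$ as $\tau\to0$. Thus for $\sigma=0$ the slope of $\Psi$ at zero is $\epsilon/\delta$, and zero is stable if and only if $\delta>\epsilon$.*

In particular, $\Psi(\tau^2)<\tau^2$ for all small $\tau$ if $\delta>\epsilon$, and the opposite inequality holds if $\delta<\epsilon$.

### 3.2 Noisy case

Let $\sigma>0$ and $\delta>\epsilon$, and put
$$\tau_l=\inf\{\tau>0:\Psi(\tau^2)\le\tau^2\},\qquad \tau_0^2=\frac{\delta\sigma^2}{\delta-\epsilon}.$$
When $\Psi$ is continuous, $\tau_l$ is its lowest fixed point. The proofs do not need continuity, and they also apply to any fixed point that tends to zero with $\sigma$.

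**Proposition 3.** *For $0\le q<1$ and arbitrary $\Sigma$, $\tau_l^2/\sigma^2\to\delta/(\delta-\epsilon)$ as $\sigma\to0$.*

In the next two propositions we assume the block model and $\mu=\operatorname{ess\,inf}|U|>0$.

**Proposition 4.** *Let $q=0$ and*
$$\mu_\rho=\mu\sqrt{1-\rho}\,\min\{\tfrac12\sqrt{1+\rho},\ 2-\sqrt2\}.$$
*Then $\tau_l^2=\tau_0^2+o(\phi(\tilde\mu/\tau_0))$ as $\sigma\to0$, for every $0<\tilde\mu<\mu_\rho$. If $U$ is symmetric, this fails for every $\tilde\mu>\mu_\rho$.*

HZY have $(2-\rho-\sqrt{1-\rho^2})\sqrt{1-\rho^2}\,\mu/2$ in place of $\mu_\rho$. For $\rho\le0.98$ their constant is at most $\mu_\rho$, so Proposition 4 implies their bound. Whenever their constant is larger, their bound is false for symmetric $U$. At $\rho=0.99$, for example, it is about $0.0613\mu$, while $\mu_\rho\approx0.0586\mu$.

**Proposition 5.** *Let $0<q<1$, $C_q=\min_{s>0}(s/2+s^{q-1})$, and*
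$$V_0=\epsilon^2\,\frac{E|U|^{2q-2}-\rho\{Ev(U)\}^2}{1-\rho^2}+\epsilon(1-\epsilon)E|U|^{2q-2}.$$
*Then*
$$\lim_{\sigma\to0}\frac{\tau_l^2-\tau_0^2}{\sigma^{4-2q}(\log\frac1\sigma)^{2-q}}=\frac{q^2V_0\,\delta^{2-q}}{(\delta-\epsilon)^{3-q}}\left(\frac{4-4q}{C_q^2}\right)^{2-q}.$$

The constant $C_q$ is the same as in HZY. The limit agrees with the final display of their derivation. In their stated proposition, the last factor is inverted.

## 4 Small-noise behavior for $1<q\le2$

Assume $\epsilon>0$ and let $R_p^\star=\inf_{\lambda>0}R_p(\lambda)$. For $\delta>1$ put $\kappa=\delta/(\delta-1)$. The limit $p\to\infty$ is taken first. Thus a remainder is $o(\sigma^k)$ if, for each $\zeta>0$ and each sufficiently small fixed $\sigma>0$, its modulus is at most $\zeta\sigma^k$ with probability tending to one.

**Proposition 6.** *Let $1<q\le2$ and let $\Sigma$ be arbitrary. If $\delta<1$, there is $c>0$, independent of $\sigma$, such that $P(R_p^\star\ge c)\to1$. If $\delta>1$, then $R_p^\star=\kappa\sigma^2+o(\sigma^2)$.*

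**Proposition 7.** *Let $1<q\le2$, $\delta>1$ and $\omega_j=(\Sigma^{-1})_{jj}$. Suppose that $v(b)^T\Sigma^{-1}v(b)/p\to V$ and that the empirical law of the pairs $(b_j,\omega_j)$ converges to that of $(B,\Omega)$. Then*
$$R_p^\star=\kappa\sigma^2-\kappa^{q+1}\frac{M^2}{V}\sigma^{2q}+o(\sigma^{2q}),\qquad M=\begin{cases}E|Z|^q\;E[\Omega^{q/2}1_{\{B=0\}}],&q<2,\\ E\Omega,&q=2.\end{cases}$$

Both propositions also hold for the expected risk $\inf_\lambda E_XR_p(\lambda)$. The two extra limits in Proposition 7 always exist along a subsequence. In the block model they exist by the law of large numbers, with $\Omega=1/(1-\rho^2)$, and for $q<2$ we obtain
$$\frac{M^2}{V}=\frac{(1-\epsilon)^2(E|Z|^q)^2}{\epsilon(1-\rho^2)^{q-1}\left[E|U|^{2q-2}-\epsilon\rho\{Ev(U)\}^2\right]}.$$
This is HZY's formula, without their assumption that $|U|$ is bounded away from zero. They also state it for $q=2$, but there the factor $(1-\epsilon)^2$ must be deleted. For $\rho=0$ this correction agrees with Theorem 3.1 of Weng et al. (2018).

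## 5 Discussion

The proofs explain why the first term ignores $\Sigma$. For $q<1$ the slope of the penalty vanishes at infinity, so a tuned estimator can delete null coordinates while barely biasing large ones. For $q>1$ the slope grows, so the penalty must be small. In either case the leading error is that of a least squares fit, and its $\Sigma$-norm depends only on the number of fitted coordinates.

For $q>1$ the argument dispenses with the fixed point equations altogether, which simplifies the proof even for $\Sigma=I$. For $q<1$ the second-order results remain confined to the block model. We do not determine when the fixed point describes the global minimizer of (1).

## 6 Appendix

The letters $K,c$ denote positive constants that may change from line to line. In Sections 6.1–6.5 they do not depend on $p$, on the noise level or on the tuning. A subvector $x_S$ is padded with zeros when needed.

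### 6.1 Comparison with least squares for $q<1$

Put $u=b/\tau$, $a=\alpha\tau^{q-2}$ and $\xi=\Sigma^{1/2}z$. The scaled error $h=(\tilde\beta-b)/\tau$ minimizes
$$L(h)=\tfrac12\|h\|_\Sigma^2-\xi^Th+a\|u+h\|_q^q .$$
Write
$$\theta=u+h,\qquad e=\xi-\Sigma h,\qquad t=\min_{s>0}(s/2+as^{q-1})=C_qa^{1/(2-q)}.$$
Changing the $j$th coordinate of $h$ by $s$ cannot decrease $L$, so
$$se_j\le\tfrac12\Sigma_{jj}s^2+a(|\theta_j+s|^q-|\theta_j|^q)\qquad(s\in\mathbb R).$$
Use in turn the subadditivity of $|\cdot|^q$, the limit $s\to0$, and the value $s=-\theta_j$. This gives
$$|e_j|\le Kt;\qquad\text{if }\theta_j\ne0,\text{ then }e_j=aq\,v(\theta_j)\text{ and }|\theta_j|\ge ct.\tag{A1}$$
If $\Sigma_{jj}=1$, the first bound is $|e_j|\le t$.

For $m>0$ let $S=\{j:|u_j|\ge m\}$. Define the least squares noise $g$ by $g_S=\Sigma_{SS}^{-1}\xi_S$ and $g_{S^c}=0$. Write
$$[x]^2=E|x|^2/p,\qquad \Delta^2=E\|h-g\|_\Sigma^2/p.$$

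**Lemma 1.** *For each $0<\nu<1$, uniformly in $p,\tau,a$ and $m$,*
$$\left|\frac{E\|h\|_\Sigma^2}{p}-\frac{E\#S}{p}-\Delta^2\right|\le K_\nu\, m^{-\nu}\Delta(1+\Delta).$$

*Proof.* We have $(\Sigma(h-g))_S=-e_S$. Therefore
$$\|h\|_\Sigma^2=\|g\|_\Sigma^2+\|h-g\|_\Sigma^2-2e^Tg,\qquad [e_S]\le K\Delta .$$
Also $E\|g\|_\Sigma^2=E\#S$, so $[h]\le K(1+\Delta)$. It remains to bound $Ee^Tg$.

Let $h',\theta',e'$ be computed from the same $b$ and an independent copy of $z$. Given $b$, the vector $g$ is centered and independent of $e'$. Hence $Ee^Tg=E(e-e')^Tg$.

For $j\in S$ put $s_j=(|h_j|+|h_j'|)/m$. If $s_j\le1/4$, then $|\theta_j'/\theta_j-1|\le4s_j/3$, and (A1) gives $|e_j-e_j'|\le Ks_j|e_j|$. If $s_j>1/4$, use the triangle inequality. In both cases
$$|e_j-e_j'|\le K(|e_j|+|e_j'|)s_j^\nu .$$
Given $b$, each $g_j$ is Gaussian with variance at most $1/c_0$. Hölder's inequality for $p^{-1}E\sum_{j\in S}$, with exponents $2$, $2/\nu$ and $2/(1-\nu)$, now gives
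$$|Ee^Tg|/p\le K_\nu[e_S]\,([h]/m)^\nu .\qquad\square$$

### 6.2 Proof of Propositions 2 and 3

*Lower bound.* For large $m$ and every $\Delta\ge0$, we have $\Delta^2-Km^{-1/2}\Delta(1+\Delta)\ge-K'/m$. Lemma 1 with $\nu=1/2$ therefore gives
$$r_\star(\tau)\ge P(|B|>m\tau)-K'/m.$$
Letting $\tau\to0$ and then $m\to\infty$ shows that $\liminf r_\star\ge\epsilon$.

*Upper bound.* Put $x=h-g+u_{S^c}$ and $\bar\xi=\xi-\Sigma g$. Then $\bar\xi_S=0$ and $\Sigma x=\bar\xi-e+\Sigma u_{S^c}$. For $j\notin S$ we have $x_j=\theta_j$, so $e_jx_j\ge0$ by (A1). Hence
$$c_0|x|^2\le\sum_{j\notin S}\bar\xi_jx_j+(|e_S|+K|u_{S^c}|)\,|x| .$$

Each term of the sum is at most $c_0x_j^2/2+K\bar\xi_j^4/t^2$. Indeed, if it exceeds $c_0x_j^2/2$, then $|\bar\xi_j|>c_0|x_j|/2\ge ct$ by (A1), and so it is at most $2\bar\xi_j^2/c_0\le K\bar\xi_j^4/t^2$. Given $b$, the $\bar\xi_j$ are centered Gaussians with bounded variances. It follows that
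$$\Delta\le K\,(1/t+[e_S]+[u_{S^c}]).$$

For $j\in S$, apply (A1) separately on $\{|h_j|\le m/2\}$ and on its complement. This gives $|e_j|\le Kam^{q-1}+Kt|h_j|/m$. Since $h=\Sigma^{-1}(\xi-e)$, we also have $[h]\le K(1+t)$. Thus
$$\Delta\le K\{1/t+am^{q-1}+t(1+t)/m+[u_{S^c}]\}.$$

Choose a continuous, compactly supported $f\ge0$ with $f(s)=s^2$ on $[-m,m]$. Then $\limsup_p[u_{S^c}]^2\le Ef(B/\tau)$, which tends to zero with $\tau$. So $\Delta$ vanishes if we let $p\to\infty$, $\tau\to0$, $m\to\infty$ and $a\to\infty$, in that order. Since $\limsup_pE\#S/p\le P(|B|\ge m\tau)\le\epsilon$, Lemma 1 gives $\limsup r_\star\le\epsilon$. This proves Proposition 2.

*The fixed point.* The inequality $\Psi(\tau^2)\le\tau^2$ is equivalent to
$$(\delta-\epsilon)(\tau^2-\tau_0^2)\ge\tau^2\{r_\star(\tau)-\epsilon\}.$$
For fixed $\zeta\in(0,1)$ and small $\sigma$, it holds at $(1+\zeta)\tau_0$ and fails on $(0,(1-\zeta)\tau_0]$. Hence $\tau_l\sim\tau_0$, which is Proposition 3. $\square$

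The same inequality fails below $\tau_l$ and holds along a sequence converging to $\tau_l$. Consequently, if $f_-\le r_\star-\epsilon\le f_+$ near zero with $f_\pm$ continuous, then for small $\sigma$
$$\tau_l^2f_-(\tau_l)\le(\delta-\epsilon)(\tau_l^2-\tau_0^2)\le\tau_l^2f_+(\tau_l).\tag{A2}$$

### 6.3 Proof of Proposition 4

In this proof and the next, the blocks decouple, so we take $p=2$. We set $m=\mu/\tau$, so that $S$ is the support of $b$. From $|e_j|\le t$ and $\|h\|_\Sigma\ge(\Sigma h)_1=\xi_1-e_1$ we get
$$|h|+|g|\le K(t+|z|);\qquad g=0\text{ and }\|h\|_\Sigma\ge1\ \text{ on }\{b=0,\ \xi_1>t+1\}.\tag{A3}$$

Let $q=0$, so that $t^2=2a$. Put $Y=\Sigma^{1/2}u+z$, and let $P_T$ project onto the span of the columns of $\Sigma^{1/2}$ indexed by $T$. The estimator is the least squares fit on a set $T$ that maximizes $|P_TY|^2-t^2\#T$. With $D=\|h\|_\Sigma^2-\|g\|_\Sigma^2$ we have $r-\epsilon=ED/2$. Put
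$$d_1=m\sqrt{1-\rho^2},\qquad d_2=m\sqrt{2(1-\rho)},\qquad t_0=\min_{k=1,2}\frac{d_k}{1+\sqrt k}=\frac{\mu_\rho}\tau .$$

*Lower bound.* If $T\supseteq S$, then $D=|(P_T-P_S)z|^2\ge0$. Otherwise some $|h_j|\ge m$, and
$$D\ge d_1^2-|z|^2\ge4t_0^2-|z|^2.\tag{A4}$$
So, uniformly in $a$, the negative part of $D$ has mean at most $\exp\{-(2-o(1))t_0^2\}$.

*Upper bound.* Take $t=t_0$. On $\{|z|<t_0\}$ the set $S$ beats every other set $T$, as the following three cases show.

- If $T\supsetneq S$, the gain in fit is at most $|z|^2<t_0^2$.
- If $T$ is $S$ with $k$ elements removed, then $|(P_S-P_T)Y|\ge d_k-|z|>\sqrt k\,t_0$.
- If $S=\{1\}$ and $T=\{2\}$, then $|P_SY|^2-|P_TY|^2=\prod_\pm\{(1\pm\rho)u_1+\xi_1\pm\xi_2\}$. Both factors have the sign of $u_1$, since $|\xi_1\pm\xi_2|\le\sqrt{2(1\pm\rho)}\,|z|$ and $t_0<m\sqrt{(1-\rho)/2}$. The reverse swap is symmetric.

Thus $D=0$ on this event, and (A3) gives $ED\le\exp\{-(\frac12-o(1))t_0^2\}$. The two bounds, (A2) and $\tau_l\sim\tau_0$ prove the first assertion.

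*Sharpness.* Let $U$ be symmetric. Because the negative part of $D$ is negligible, it suffices by (A2) to show that $P(D\ge1)\ge\exp\{-(\frac12+o(1))t_0^2\}$ uniformly in $a$. For $t\le t_0$ this follows from (A3).

For $t>t_0$, fix a small $\zeta>0$ and let $k$ attain the minimum defining $t_0$. Let $T$ be $\{1,2\}$ with $k$ elements removed, and put $x=(I-P_T)\Sigma^{1/2}u$. At $b=(\mu,-\mu)$ we have $|x|=d_k$. So with a positive probability that does not depend on $\tau$, we have $S=\{1,2\}$ and $2t_0\le|x|\le(1+\sqrt k+\zeta)t_0$.

If in addition $z$ lies within distance one of $-(1+2\zeta)t_0\,x/|x|$, then for small $\tau$
$$|(I-P_T)Y|\le(\sqrt k-\zeta)t_0+1<\sqrt k\,t.$$
Then $S$ is not selected, and (A4) gives $D\ge1$. This ball has Gaussian measure at least $c\exp\{-\frac12((1+2\zeta)t_0+1)^2\}$, and $\zeta$ is arbitrary. $\square$

### 6.4 Proof of Proposition 5

Put $\gamma=qa\tau^{1-q}=q(t/C_q)^{2-q}\tau^{1-q}$. By (A1), $e_j=\gamma\,v(b_j+\tau h_j)$ whenever $\theta_j\ne0$. Let $\gamma_\tau$ be the value of $\gamma$ at
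$$t=t_\tau=\sqrt{(4-4q)\log(1/\tau)}.$$
Then $\exp(-t_\tau^2/2)=\tau^{2-2q}$ and $\gamma_\tau^2=\tau^{2-2q+o(1)}$. We show that
$$\inf_a\Delta^2\sim V_0\gamma_\tau^2\qquad(\tau\to0).\tag{A5}$$

Write $h=h^\parallel+h^\perp$, where $h^\parallel$ is the $\Sigma$-orthogonal projection of $h$ onto the vectors supported on $S$. Then
$$\|h-g\|_\Sigma^2=e_S^T\Sigma_{SS}^{-1}e_S+\|h^\perp\|_\Sigma^2.\tag{A6}$$
Conditioning on $S$ shows that $V_0=\frac12E\,v(b_S)^T\Sigma_{SS}^{-1}v(b_S)$. Fix $\zeta\in(0,1)$.

*Lower bound.* If $t\le(1-\zeta)t_\tau$, then (A3) gives
$$\Delta^2\ge cP(Z>t+1)\ge\tau^{(2-2q)(1-\zeta)^2+o(1)}\gg\gamma_\tau^2.$$
Now consider any sequence with $\tau\to0$, $t>(1-\zeta)t_\tau$ and $\Delta\le1$. Along it $\tau h\to0$ in probability, so $e_S/\gamma\to v(b_S)$ in probability. Fatou's lemma and (A6) give
$$\Delta^2\ge(V_0-o(1))\gamma^2\ge(V_0-o(1))(1-\zeta)^{4-2q}\gamma_\tau^2.$$

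*Upper bound.* Take $t=(1+2\zeta)t_\tau$. By (A3), the event $\{|z|>(1+\zeta)t_\tau\}$ contributes $o(\gamma_\tau^2)$ to $\Delta^2$. On its complement, $|h|$ and $|h^\parallel|$ are $O(t_\tau)=o(m)$. Hence the penalty on the coordinates in $S$ is $K\gamma$-Lipschitz on the segment from $h^\parallel$ to $h$.

Let $s=\|h^\perp\|_\Sigma$. Since $h^\perp$ is a projection of $h_{S^c}$ and $\Sigma$ has unit diagonal,
$$s\le\|h_{S^c}\|_\Sigma\le\|h_{S^c}\|_1\le\|h_{S^c}\|_q .$$
By the definition of $t$,
$$0\ge L(h)-L(h^\parallel)\ge\tfrac12s^2+as^q-(|z|+K\gamma)s\ge s\,(t-|z|-K\gamma).$$
The last bracket is positive for small $\tau$, so $s=0$. On the same event, $e_S/\gamma\to v(b_S)$ uniformly. Thus (A6) gives $\Delta^2\le(V_0+o(1))(1+2\zeta)^{4-2q}\gamma_\tau^2$. Letting $\zeta\to0$ proves (A5).

Finally, apply Lemma 1 with $\nu=1-q/2$. Since $m^{-\nu}=o(\gamma_\tau)$ and $\Delta\ge c\gamma_\tau$, it gives $r-\epsilon=(1+o(1))\Delta^2$ uniformly in $a$. Therefore $r_\star(\tau)-\epsilon\sim V_0\gamma_\tau^2$. The proposition follows from (A2) and $\tau_l\sim\tau_0$. $\square$

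### 6.5 Proof of Propositions 6 and 7

Write $\langle x,x'\rangle=x^Tx'/p$ and $\|x\|^2=\langle x,x\rangle$. Put $\ell=q\lambda$, $F(\beta)=\Sigma^{-1/2}v(\beta)$ and $V_p=\|F(b)\|^2$. Since $\epsilon>0$, we have $c\le V_p\le K$ for large $p$. The bound $|v(s)-v(s')|\le2|s-s'|^{q-1}$ and Jensen's inequality give
$$\|F(\beta)-F(\beta')\|\le K\|\beta-\beta'\|^{q-1}.\tag{A7}$$
The stationarity condition for (1) is
$$A^T(y-X\hat\beta)=\ell F(\hat\beta).\tag{A8}$$

We use the following *trace rule*. Let $Q$ be a symmetric $N\times N$ random matrix with $\|Q\|_{\rm op}=O_P(1)$, whose law is invariant under orthogonal conjugation. Then $x^TQx=\operatorname{tr}Q/N+o_P(1)$ for any deterministic unit vector $x$. To see this, replace $x$ by an independent uniform unit vector and apply Chebyshev's inequality.

**The case $\delta<1$.** Let $\Pi$ project onto $\ker A$. By (A8), $\Pi F(\hat\beta)=0$ for every $\lambda>0$. The trace rule and (A7) give
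$$(1-\delta)V_p+o_P(1)=\|\Pi F(b)\|^2\le\|F(b)-F(\hat\beta)\|^2\le KR_p(\lambda)^{q-1}.$$
The left side depends on neither $\lambda$ nor $w$, which proves the claim.

**The case $\delta>1$.** Let $W=A^TA$ and $\tau^2=\kappa\sigma^2$. The extreme eigenvalues of $W$ converge to $(1\pm\delta^{-1/2})^2$. The Marchenko–Pastur law then gives $\operatorname{tr}W^{-1}/p\to\kappa$ and $\operatorname{tr}W^{-2}/p\to\kappa^3$ (Bai and Silverstein, 2010).

Let $\beta^\circ$ be the ordinary least squares estimator, and put $x=\Sigma^{1/2}(\beta^\circ-b)=W^{-1}A^Tw$. Then (A8) reads
$$\Sigma^{1/2}(\hat\beta-b)=x-\ell W^{-1}F(\hat\beta).\tag{A9}$$
The trace rule for $AW^{-2}A^T$, $AW^{-3}A^T$ and $W^{-2}$ gives, up to $o_P(1)$,
$$\|x\|^2=\tau^2,\qquad\langle x,W^{-1}x\rangle=\kappa^2\tau^2,\qquad\|W^{-1}F(b)\|^2=\kappa^3V_p.\tag{A10}$$

*Reduction to a quadratic.* Fix a small $\sigma>0$. The following bounds hold simultaneously in $\lambda$, with probability tending to one.

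Since $\beta^\circ$ minimizes the squared error, $\|\hat\beta\|_q\le\|\beta^\circ\|_q$. As $v(s)^2\le1+|s|^q$, this gives $\|F(\hat\beta)\|\le K$. Hence $\|\hat\beta-\beta^\circ\|\le K\ell$ by (A9), and in particular $R_p^\star\le\|x\|^2<4\tau^2$.

If $R_p(\lambda)\le4\tau^2$, then $\|F(\hat\beta)\|\ge c$ by (A7), and (A9) forces $\ell\le K\tau$. So only this range of $\ell$ matters.

Expand the squared norm of (A9). Replace $\hat\beta$ by $\beta^\circ$ in the cross term and by $b$ in the last term. By (A7),
$$R_p(\lambda)=\|x\|^2-2\ell\langle W^{-1}x,F(\beta^\circ)\rangle+\ell^2\|W^{-1}F(b)\|^2+O(\tau\ell^q+\tau^{q-1}\ell^2).\tag{A11}$$
The remainder is $o(\ell^2+\tau^{2q})$ uniformly in $\ell$, because
$$\tau\ell^q=\tau^{(q-1)^2}\ell^q(\tau^q)^{2-q}\le\tau^{(q-1)^2}(\ell^2+\tau^{2q}).$$

*The linear coefficient.* The joint law of $(x,W^{-1}x)$ is invariant under orthogonal maps. Given $x$, the component of $W^{-1}x$ orthogonal to $x$ is therefore spherically symmetric in $x^\perp$, while $F(\beta^\circ)$ is fixed. That component contributes $o_P(1)$, so (A10) gives
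$$\langle W^{-1}x,F(\beta^\circ)\rangle=\kappa^2\langle x,F(\beta^\circ)\rangle+o_P(1).$$
The direction of $x$ is uniform, so we can couple $x$ with $z$ in such a way that $\|x-\tau z\|=o_P(1)$. With $\tilde z=\Sigma^{-1/2}z$, (A7) gives
$$\langle x,F(\beta^\circ)\rangle=\frac1p\sum_j\tau\tilde z_j\,v(b_j+\tau\tilde z_j)+o_P(1).$$
This average has mean $\tau^qM_p$, where
$$M_p=\frac1p\sum_j\omega_j^{q/2}f\Big(\frac{b_j}{\tau\sqrt{\omega_j}}\Big),\qquad f(s)=E\,Z\{v(s+Z)-v(s)\}\in[0,K].$$

To bound its variance we use Gebelein's (1941) inequality: square-integrable functions of two jointly Gaussian variables have absolute correlation at most that of the variables. The $j$th summand has variance at most $K(1+b_j^2)$, and the correlation matrix of $\tilde z$ has Frobenius norm $O(\sqrt p)$. By Cauchy–Schwarz, the variance of the average is $O(p^{-1/2})$.

*Conclusion.* Equation (A11) now becomes
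$$R_p(\lambda)=\tau^2-2\ell\kappa^2\tau^qM_p+\ell^2\kappa^3V_p+o(\ell^2+\tau^{2q}).$$
The quadratic is smallest at $\ell=\tau^qM_p/(\kappa V_p)=O(\tau^q)$. Hence
$$R_p^\star=\tau^2-\kappa\tau^{2q}M_p^2/V_p+o(\tau^{2q}).$$
Since $M_p^2/V_p$ is bounded, Proposition 6 follows.

If $q=2$, then $f\equiv1$. If $q<2$, dominated convergence shows that $f$ is continuous and vanishes at infinity, and $f(0)=E|Z|^q$. In both cases $\lim_{\tau\to0}\lim_pM_p=M$, which proves Proposition 7. $\square$

*Expected risk.* The lower bounds are uniform in $\lambda$, and they pass to expectations because $R_p\ge0$. The upper bounds are attained at a deterministic $\ell$ independent of $p$: take $\ell=\tau^q$ in Proposition 6 and $\ell=\tau^qM/(\kappa V)+\tau^{q+1}$ in Proposition 7.

For such $\ell$, (A9) and $\|F(\hat\beta)\|\le K(1+\|x\|)$ give $R_p\le K(1+\|W^{-1}\|_{\rm op})^3$. This is uniformly integrable, because for $s\ge1$ and $n\ge p+4$,
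$$P\Big(\|W^{-1}\|_{\rm op}^{1/2}\ge\frac{3ns}{n-p+1}\Big)\le s^{-(n-p+1)}$$
(Halko et al., 2011, Proposition 10.4).

### 6.6 Proof of Proposition 1

**(a)** The method here is standard. It follows Thrampoulidis et al. (2018), Miolane and Montanari (2021) and Celentano et al. (2023).

Use the coordinates $x=\Sigma^{1/2}(\beta-b)/\sqrt n$, and put $J(x)=\|\beta\|_q^q/n$ and $\bar z=z/\sqrt n$. Then $\tilde\beta$ corresponds to the solution $x(\tau,\alpha)$ of $x+\alpha\nabla J(x)=\tau\bar z$. By monotonicity of $\nabla J$, this solution is 1-Lipschitz in $\tau\bar z$, and
$$|x(\tau,\alpha')-x(\tau,\alpha)|\le|1-\alpha'/\alpha|\,|x(\tau,\alpha)-\tau\bar z|.$$
By the Gaussian Poincaré inequality, $|x|^2$, $\bar z^Tx$, $J(x)$ and Lipschitz functions of $x=x(\tau,\alpha)$ have variance $O(1/n)$. With Stein's identity, we get
$$|x(\tau,\alpha)|^2\to\tau^2r(\tau,\alpha)/\delta,\qquad\bar z^Tx(\tau,\alpha)\to\tau d(\tau,\alpha)\tag{A12}$$
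in probability. By the Lipschitz bounds, the convergence is locally uniform and the limits are continuous.

*Existence of a solution.* Put $N(x)=\sqrt{\sigma^2+|x|^2}-\bar z^Tx$ and $H=\frac12N_+^2+\lambda J$. Let $x^*$, corresponding to $\beta^*$, minimize $H$. With $\tau^*=\sqrt{\sigma^2+|x^*|^2}$ and $N^*=N(x^*)_+$,
$$N^*(x^*/\tau^*-\bar z)+\lambda\nabla J(x^*)=0.\tag{A13}$$
The inequality $H(x^*)\le H(0)$ bounds $N^*$ and $J(x^*)$. Hölder's inequality then gives $\bar z^Tx^*=\xi^T(\beta^*-b)/n=O_P(1)$, so $\tau^*=O_P(1)$.

By (A13) and Cauchy–Schwarz, $J(x^*)=\beta^{*T}v(\beta^*)/n=O_P(N^*)$. Applying Hölder's inequality again,
$$\sigma\le N^*+\bar z^Tx^*\le N^*+O_P\big((N^*)^{1/q}\big)+o_P(1).$$
So $N^*$ is bounded away from zero in probability. With $\alpha^*=\lambda\tau^*/N^*$, (A13) says that $x^*=x(\tau^*,\alpha^*)$. The pair $(\tau^*,\alpha^*)$ is tight in $(0,\infty)^2$, and by (A12) it solves (2) up to $o_P(1)$. Compactness gives an exact solution.

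*Convergence.* Fix a solution and put $\tilde x=x(\tau,\alpha)$, so that $N(\tilde x)\to s=\tau\lambda/\alpha>0$. We have $H\ge sN-s^2/2+\lambda J$, with equality up to $o_P(1)$ at $\tilde x$. The right side has gradient $o_P(1)$ at $\tilde x$ and is strongly convex on $\mathcal B=\{|x|\le\tau+1\}$, uniformly in $p$. Hence
$$H(x)\ge H(\tilde x)+c|x-\tilde x|^2-o_P(1)\quad\text{uniformly on }\mathcal B.\tag{A14}$$
Moreover $H(\tilde x)=H_p+o_P(1)$ for some deterministic $H_p$.

We use Gordon's theorem in the form given by Thrampoulidis et al. (2015, Theorem 3). Let $\Gamma,z,z'$ have independent standard Gaussian entries and let $\psi$ be continuous. Let $\Phi$ and $\Phi'$ be the values of $\min_x\max_u$, over compact sets, of
$$u^T\Gamma x+\psi(x,u)\qquad\text{and}\qquad|x|\,u^Tz'-|u|\,z^Tx+\psi(x,u).$$
Then $P(\Phi<k)\le2P(\Phi'\le k)$ for all $k$. If the sets are convex and $\psi$ is convex-concave, then also $P(\Phi>k)\le2P(\Phi'\ge k)$.

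With $\Gamma=\sqrt nA$, the objective (1) divided by $n$ is
$$\max_u\{u^T(\Gamma x-w)/\sqrt n-|u|^2/2\}+\lambda J(x).$$
For $x\in\mathcal B$, restricting $u$ to a large fixed ball changes neither problem, with probability tending to one. The comparison objective is $H+o_P(1)$ uniformly on $\mathcal B$. So the minimum of the true objective over $\mathcal B$ is at most $H_p+o_P(1)$.

For Lipschitz $\Lambda$ and $\zeta>0$, (A14) shows that its minimum over $\{x\in\mathcal B:|\Lambda(x)-E\Lambda(\tilde x)|\ge\zeta\}$ is at least $H_p+c\zeta^2-o_P(1)$. Hence the minimizer over $\mathcal B$ avoids this set with probability tending to one. Taking $\Lambda=|\cdot|$ shows that the minimizer is interior, hence global, and gives the limit of $R_p$. Taking $\Lambda=p^{-1}\sum_j\varphi(\beta_j,b_j)$ gives (3).

**(b)** For $q=0$, a failure of this kind was predicted by Bereyhi et al. (2019) on the basis of replica symmetry breaking.

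Take $\Sigma=I$, $b=0$ and $\sigma=1$. The first equation in (2) forces $r<\delta$. By (A1), $r\ge E(|Z|-t)_+^2$ and $r\ge ct^2P(\tilde\beta_1\ne0)$. The first bound makes $t$ large when $\delta$ is small. So we can fix $\delta<1$ such that every solution of (2), for every $\lambda$, has $P(\tilde\beta_1\ne0)\le\delta/4$.

The following statements hold with probability tending to one. The minimum norm interpolant $\beta$ has $\|\beta\|_q^q\le p+|\beta|^2\le Kn$, so $|w-X\hat\beta|^2\le K\lambda n$, with $K$ independent of $\lambda$.

The squared distance from $w/|w|$ to the span of $\lfloor n/2\rfloor$ given columns has a beta law with parameters $\frac12\lceil n/2\rceil$ and $\frac12\lfloor n/2\rfloor$. It is therefore below $s$ with probability at most $(Ks)^{n/4}$. A union bound over at most $2^p$ sets shows that, for a small fixed $\lambda$, $\hat\beta$ has more than $n/2$ nonzero entries.

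All columns of $X$ have norm at most 2. The coordinatewise argument for (A1) then shows that these entries have modulus at least some $c_\lambda>0$. The function $\min(1,|s|/c_\lambda)$ has average at least $\delta/2-o(1)$ over the entries of $\hat\beta$, but mean at most $\delta/4$ under $\tilde\beta$. So (3) fails. $\square$

## References

Bai, Z. and J. W. Silverstein (2010). *Spectral Analysis of Large Dimensional Random Matrices* (2nd ed.). Springer.

Bereyhi, A., R. R. Müller, and H. Schulz-Baldes (2019). Statistical mechanics of MAP estimation: General replica ansatz. *IEEE Transactions on Information Theory 65*. arXiv:1612.01980.

Celentano, M., A. Montanari, and Y. Wei (2023). The Lasso with general Gaussian designs with applications to hypothesis testing. *The Annals of Statistics 51*. arXiv:2007.13716.

Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Zeitschrift für Angewandte Mathematik und Mechanik 21*, 364–379.

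Halko, N., P.-G. Martinsson, and J. A. Tropp (2011). Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review 53*, 217–288.

Hoerl, A. E. and R. W. Kennard (1970). Ridge regression: Biased estimation for nonorthogonal problems. *Technometrics 12*, 55–67.

Huang, H. (2021). LASSO risk and phase transition under dependence. arXiv:2103.16035.

Huang, H., P. Zeng, and Q. Yang (2022). Phase transition and higher order analysis of $L_q$ regularization under dependence. arXiv:2211.10541.

Miolane, L. and A. Montanari (2021). The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning. *The Annals of Statistics 49*. arXiv:1811.01212.

Thrampoulidis, C., E. Abbasi, and B. Hassibi (2018). Precise error analysis of regularized $M$-estimators in high dimensions. *IEEE Transactions on Information Theory 64*, 5592–5628.

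Thrampoulidis, C., S. Oymak, and B. Hassibi (2015). Regularized linear regression: A precise analysis of the estimation error. *Proceedings of the 28th Conference on Learning Theory*, 1683–1709.

Weng, H., A. Maleki, and L. Zheng (2018). Overcoming the limitations of phase transition by higher order analysis of regularization techniques. *The Annals of Statistics 46*, 3099–3129.

Zheng, L., A. Maleki, H. Weng, X. Wang, and T. Long (2017). Does $\ell_p$-minimization outperform $\ell_1$-minimization? *IEEE Transactions on Information Theory 63*, 6896–6935.
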